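\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\allowdisplaybreaks
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Asump}{Assumption}
\newtheorem{Prob}{Problem}
\newtheorem{Rmk}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\cS}{\mathcal S}
\newcommand{\cH}{\mathcal H}
\newcommand{\cG}{\mathcal G}
\newcommand{\cU}{\mathcal U}
\newcommand{\bth}{\boldsymbol\theta}
\newcommand{\by}{\mathbf y}
\newcommand{\bY}{\mathbf Y}
\newcommand{\Ren}{\mathsf D}

\begin{document}
\title{CoQFed: Trading Computation for Bandwidth, and When Homogeneous Edge Computing Systems Match Heterogeneous Ones}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Whether a homogeneous edge computing system learns as well as a heterogeneous one has been examined for particular algorithms and particular tasks. We answer the question for all tasks at once, up to absolute constants and in every dimension. We first present a cooperative quantization scheme for Gaussian samples. Take any $b$-bit message computed from $m$ samples. Workers holding $j$ times as many samples can agree on a correctly distributed copy of it by sending $O(b/j)$ bits plus a logarithmic term, and can then share its upload. Next, we build on this scheme an algorithm, CoQFed, which runs the global iterations of a heterogeneous system on a homogeneous one. We then prove a matching converse for all interactive protocols. The comparison is decided by five numbers: the totals of the sample sizes $m_n$, of the message lengths $b_n$, and of the products $m_nb_n$, and the maxima of $m_n$ and of $m_nb_n$. The longest message is not among them. Finally, we derive the optimal time and energy costs of replacing a heterogeneous system. When computing and uploading take equal time, equalizing the links slows learning, in the worst case, by the square root of the ratio of the best rate to the average rate. For arbitrary sample distributions, the slowdown is the ratio itself.
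\end{abstract}

\section{Introduction}
The workers that carry out federated learning (FL) in an edge computing system differ in their processors and in their links. In a global iteration of FedAvg \cite{FedAvg} or of a quantized method such as QSGD \cite{QSGD}, each worker processes some samples and uploads some bits. Li, Cui, and Lau \cite{GQ} adapt both amounts to each worker in their algorithm GQFedWAvg. They compare homogeneous, communication-heterogeneous, and computing-heterogeneous systems with equal total resources, and conclude from numerical results that the homogeneous system makes the best use of them. This raises a question about the systems themselves: when can a homogeneous system do everything that a given heterogeneous system can do? Two lines of work bear on it.

Firstly, optimal performance is known for specific tasks. For smooth nonconvex optimization, \cite{Shadow} obtains the optimal time under unequal computing and communication speeds, and \cite{Tyurin} accounts for the downlink. For Gaussian mean estimation and related problems, \cite{DJWZ,BGMNW,Shamir,BHO} bound the error in terms of the number of bits, and \cite{CaiWei} allows unequal bit budgets. However, the lower bounds in \cite{Shadow,Tyurin} concern restricted algorithms with random sparsification. Moreover, a ranking of systems on one task need not carry over to another.

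Secondly, there are simulations that work for all tasks. A $b$-bit message can be simulated by one-bit messages or statistical queries \cite{FPV,SVW}, or by $\Theta(2^{b-b'})$ workers that send $b'$ bits each \cite{ACT}. These overheads are exponential in the message length, which is unavoidable for general distributions \cite{ACT}. They give no usable comparison for messages of the size of a model update.

In summary, these results do not tell when one system is as good as another in the sense of Blackwell \cite{Blackwell}, that is, on every task. Our contributions are as follows.
\begin{itemize}
\item \textbf{Quantization Design:} For Gaussian samples, we show that workers can agree on the output of an arbitrary encoder using far fewer bits than its length (Lemma~\ref{L:quant}). The exponential overhead above then becomes linear, which is optimal (Remark~\ref{R:rate}).
\item \textbf{FL Algorithm Design:} We propose CoQFed. It reproduces any global iteration of a heterogeneous system on a homogeneous system whose five numbers are larger by a constant factor (Theorem~\ref{T:emul}).
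\item \textbf{Optimization of System Parameters:} We show that each of the five conditions is necessary, even with unlimited interaction (Theorem~\ref{T:sep}). This determines the optimal time and energy costs up to constants (Theorem~\ref{T:cost}).
\item \textbf{Further Comparisons:} For arbitrary distributions, four numbers decide and computation cannot replace bandwidth (Theorem~\ref{T:gen}). For communication-heterogeneous systems, we also settle the reverse comparison (Theorem~\ref{T:rev}).
\end{itemize}
That correlated observations reduce the cost of agreement is a classical idea from Wyner--Ziv coding \cite{WZ} and common randomness generation \cite{AC,GR}. Hypercontractivity is used for the latter in \cite{GR}. Our sampling and hashing step is that of Braverman and Rao \cite{BR}. The new part is the bound on its cost, which holds for arbitrary prescribed encoders of unequal sizes, for every unknown mean, and in every dimension.

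\textbf{Notation:} Boldface letters denote vectors, and calligraphic letters denote sets and systems. $\mathsf N$ is the Gaussian law and $\Phi$ the standard normal distribution function. $\Ren_\alpha(p\|q)=\frac1{\alpha-1}\ln\sum_up(u)^\alpha q(u)^{1-\alpha}$ is the R\'enyi divergence. The symbol $\asymp$ means equality up to absolute constant factors. Table~\ref{tab:not} lists the main symbols.

\begin{table}[h]
\centering
\begin{tabular}{|c|l|}\hline
$N$, $m_n$, $b_n$ & workers, sample sizes, message lengths of $\cS$\\\hline
$N'$, $m'$, $b'$ & the same for the homogeneous system $\cH$\\\hline
$M$, $B$, $P$ & $\sum_nm_n$, $\sum_nb_n$, $\sum_nm_nb_n$\\\hline
$\hat m$, $\hat b$, $\hat p$ & $\max_nm_n$, $\max_nb_n$, $\max_nm_nb_n$\\\hline
$F_n$, $r_n$ & CPU frequency and transmission rate\\\hline
$\bth\in\mathbb R^D$ & unknown mean of the samples\\\hline
$\delta\in(0,1/4]$ & tolerance\\\hline
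\end{tabular}
\caption{Key notation.}\label{tab:not}
\end{table}

\section{System Model}
\subsection{Federated Edge Learning}
A system $\cS=((m_n,b_n))_{n=1}^N$ has one server and $N$ workers, with positive integers $m_n$ and $b_n$. In one global iteration, worker $n$ draws $m_n$ fresh samples and sends a message $U_n\in\{0,1\}^{b_n}$. The message is produced by an arbitrary randomized \emph{encoder}. The encoder may depend on anything known to all workers, including the current model and a shared random string. Workers keep no private memory between global iterations.

\begin{Asump}[Gaussian Samples]\label{A:gauss}
Within a global iteration, the samples are i.i.d.\ $\mathsf N(\bth,\boldsymbol\Sigma)$, with unknown $\bth\in\mathbb R^D$ and known $\boldsymbol\Sigma\succ0$.
\end{Asump}
After whitening, we take $\boldsymbol\Sigma=\mathbf I$. Assumption~\ref{A:gauss} is in force except in Theorem~\ref{T:gen}.

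\begin{Rmk}[Scope of the Model]
There are two readings. In the first, the samples are Gaussian data, the loss is arbitrary, and an encoder may perform any local training. This includes GQFedWAvg with fresh mini-batches, where $m_n$ is the number of local iterations times the mini-batch size. In the second, a sample is a stochastic gradient with Gaussian noise at the global model $\hat{\mathbf x}$. Then $\bth=\nabla f(\hat{\mathbf x})$ for an arbitrary, possibly nonconvex, $f$.
\end{Rmk}

\subsection{Comparison of Systems}
A \emph{task} consists of a dimension $D$, a prior on $\bth$, a set of actions, and a loss in $[0,1]$ that depends on $\bth$ and the server's action. Let $R(\cS)$ be the infimum of the expected loss after one global iteration on $\cS$.

A homogeneous system $\cH$ has $N'$ workers with $m'$ samples and $b'$ bits each. We call its workers \emph{hosts}. In an \emph{interactive protocol}, the server multicasts every bit it receives. The bits so far and the shared string determine who sends next, and no host ever exceeds its bit budget. Let $R^{\rm int}(\cH)$ be the infimum of the expected loss over these protocols. We say that $\cH$ \emph{matches} $\cS$ if
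\[
R^{\rm int}(\cH)\le R(\cS)+\delta\quad\text{for every task.}
\]
The same definitions apply to hosts with unequal bit budgets. Our algorithm uses two uplink phases, while our converses allow any number. The \emph{profile} of a system is
\[
\mathbf v(\cS)\triangleq(M,\ B,\ P,\ \hat m,\ \hat p).
\]
In particular, $\mathbf v(\cH)=(N'm',N'b',N'm'b',m',m'b')$.

\section{Cooperative Quantization Scheme Design}\label{S:quant}
In this section, we present a scheme by which one host, the \emph{leader}, generates the messages of a group $\cG\subseteq\{1,\dots,N\}$ and makes them known to another host, a \emph{helper}. Both hosts have $m'$ samples. Suppose that $\sum_{n\in\cG}m_n\le m'/40$, and put
\[
\Lambda\triangleq\frac1{m'}\sum_{n\in\cG}m_nb_n,\qquad \cU\triangleq\prod_{n\in\cG}\{0,1\}^{b_n}.
\]

First, we define three distributions on $\cU$. The target is $p(\mathbf u)=\prod_np_n(u_n)$, where $p_n$ is the law of $U_n$ under $\bth$. Now imagine applying the encoders in $\cG$ to disjoint blocks of $m'$ samples whose overall mean is $\bY$. Define
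\begin{align*}
q(\mathbf u|\by)&\triangleq\Pr[(U_n)_{n\in\cG}=\mathbf u\mid\bY=\by],\\
\tilde q(\mathbf u|\by)&\triangleq\prod_{n\in\cG}\Pr[U_n=u_n\mid\bY=\by].
\end{align*}
The sample mean is sufficient, so $q$ and $\tilde q$ do not depend on $\bth$.

Next, we describe the scheme for a parameter $\eta\in(0,1)$. Let $\ell\triangleq\lceil150\Lambda+5\log_2(1/\eta)\rceil$. The shared string supplies independent triples $(\mathbf U^t,V^t,H^t)$, $t\ge1$, uniform on $\cU\times[0,1]\times\{0,1\}^\ell$. The leader, with sample mean $\bY$, finds the first index $T$ such that $V^T\le q(\mathbf U^T|\bY)$. It adopts $\mathbf U\triangleq\mathbf U^T$ and sends $H^T$. The helper, with sample mean $\bY'$, forms the list
\[
\mathcal L\triangleq\left\{t\le|\cU|/\eta:\ V^t\le e^{100\Lambda}\eta^{-3}\,\tilde q(\mathbf U^t|\bY')\right\}.
\]
It outputs $\mathbf U^t$ for the first $t\in\mathcal L$ with $H^t=H^T$, or a default value if there is none.

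Finally, we state the properties of the scheme.
\begin{Lem}[Properties of Cooperative Quantization]\label{L:quant}
For all $D$, all $\bth\in\mathbb R^D$, and all encoders:
\begin{itemize}
\item[(i)] $\mathbf U$ has law exactly $p$;
\item[(ii)] $q(\mathbf U|\bY)\le e^{100\Lambda}\eta^{-3}\tilde q(\mathbf U|\bY')$ with probability at least $1-3\eta$;
\item[(iii)] the helper outputs $\mathbf U$ with probability at least $1-5\eta$.
\end{itemize}
\end{Lem}
\begin{IEEEproof}See Appendix~A.\end{IEEEproof}
By Lemma~\ref{L:quant}, message $n$ costs the leader $O(b_nm_n/m')$ bits. The helpers recover the message from their own samples and the hash. The server has no samples and still needs all $b_n$ bits, but any host can now send them.

\section{Algorithm with Cooperative Message Passing and Emulation Analysis}
We first present CoQFed and then analyze the resources it needs.

\subsection{CoQFed}
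CoQFed runs on $N'$ hosts with $m'$ samples each. Its parameters are a partition of the workers of $\cS$ into possibly empty groups $\cG_1,\dots,\cG_{N'}$ with $\sum_{n\in\cG_k}m_n\le m'/40$, and a partition of the $B$ message bits into $N'$ shares. Algorithm~\ref{Alg} gives one global iteration.

\begin{algorithm}[h]
\caption{CoQFed (one global iteration)}\label{Alg}
\begin{algorithmic}[1]
\STATE Set $\eta=\delta/(5N'^2)$. Each host draws $m'$ samples.
\STATE Host $k$ acts as the leader of $\cG_k$ and sends its hash. Different leaders use independent parts of the shared string.
\STATE The server multicasts the hashes.
\STATE Each host acts as a helper for every other group, and thus obtains its own copy of $(U_1,\dots,U_N)$.
\STATE Host $k$ sends share $k$ of its copy.
\STATE The server assembles the messages and updates the model as it would on $\cS$.
\end{algorithmic}
\end{algorithm}
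With this $\eta$, the hash of host $k$ has length
\begin{equation}\label{eq:len}
\ell_k\le\frac{150}{m'}\sum_{n\in\cG_k}m_nb_n+13\log_2\frac{2N'}\delta .
\end{equation}

\subsection{Emulation Analysis}
Let $b_{\min}\triangleq\lceil52\log_2(2N'/\delta)\rceil$.
\begin{Thm}[Sufficiency of the Five Conditions]\label{T:emul}
Suppose that $b'\ge b_{\min}$ and $\mathbf v(\cH)\ge2000\,\mathbf v(\cS)$ componentwise. Then CoQFed can be run on $\cH$ so that, for all $D$, $\bth$, and encoders, the law of the assembled messages is within total variation distance $\delta$ of their law on $\cS$. In particular, $\cH$ matches $\cS$.
\end{Thm}
\begin{IEEEproof}See Appendix~B.\end{IEEEproof}
The guarantee is uniform in $\bth$ and the encoders, so it can be applied in successive global iterations. With $\delta/K_0$ in place of $\delta$, the trajectories of $K_0$ iterations on $\cH$ and on $\cS$ can be coupled to coincide with probability at least $1-\delta$. High-probability convergence guarantees on $\cS$ therefore pass to $\cH$.

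Since $P\le\hat mB$, Step~3 multicasts at most $B/10+13N'\log_2(2N'/\delta)$ bits, which is less than $N'b'$. Hence it at most doubles the communication time if the multicast rate is at least the sum of the uplink rates.

\section{Optimization of System Parameters}
We now find the least cost at which a homogeneous system matches $\cS$, over all protocols.

\subsection{Performance Metrics}
We use the worker cost model of \cite{GQ}. Let a host have CPU frequency $F$, rate $r$, transmission power $p_{\rm tx}$, and capacitance factor $\alpha$, and let one sample take $C$ cycles. Both the time and the energy of a global iteration have the form $a_1m'+a_2b'$. For time, $(a_1,a_2)=(C/F,1/r)$. For energy, $(a_1,a_2)=N'(\alpha CF^2,p_{\rm tx}/r)$. As in \cite{GQ}, the computation spent on coding is not charged. The server's costs are not included.

\subsection{Problem Formulation}
\begin{Prob}[Cheapest Homogeneous Replacement]\label{P:cost}
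Given $\cS$, $N'$, and $a_1,a_2>0$,
\begin{align*}
\min_{m',b'\in\mathbb Z}\quad&a_1m'+a_2b'\\
\text{s.t.}\quad&m'\ge1,\quad b'\ge b_{\min},\quad \cH\text{ matches }\cS.
\end{align*}
\end{Prob}
The difficulty is that the last constraint ranges over all tasks and all protocols.

\subsection{Solution}
The following converse reduces that constraint to five inequalities.
\begin{Thm}[Necessity of the Five Conditions]\label{T:sep}
Suppose that $N'\le2^{b'}$ and that some component of $\mathbf v(\cH)$ is at most $10^{-4}$ times the corresponding component of $\mathbf v(\cS)$. Then there is a task with $R(\cS)\le0.1$ and $R^{\rm int}(\cH)\ge0.4$.
\end{Thm}
\begin{IEEEproof}See Appendix~C.\end{IEEEproof}
The tasks for $M$, $B$, $P$, and $\hat m$ are of familiar kinds \cite{DJWZ,BGMNW,Shamir,BHO}. The task for $\hat p$ is to name any nonzero coordinate of a sparse mean. Its prior has a ladder of amplitudes, each hidden from the hosts by the much more frequent amplitude just below it.

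\begin{Rmk}[Exchange Rate]\label{R:rate}
Let $\cS$ be a single worker $(m,b)$, and let $b_{\min}\le b'\le b$. By Theorem~\ref{T:emul}, $O(b/b')$ hosts with $O(mb/b')$ samples each can replace it. By Theorem~\ref{T:sep}, each host needs $\Omega(mb/b')$ samples, even if there are $2^{b'}$ hosts.
\end{Rmk}

Put $m_0\triangleq\max\{\hat m,M/N'\}$, $b_0\triangleq\max\{b_{\min},B/N'\}$, and $p_0\triangleq\max\{\hat p,P/N'\}$.
\begin{Thm}[Optimal Cost]\label{T:cost}
The optimal value of Problem~\ref{P:cost} is
\[
\asymp a_1m_0+a_2b_0+\sqrt{a_1a_2p_0},
\]
and CoQFed attains this order.
\end{Thm}
\begin{IEEEproof}
Since $b'\ge b_{\min}$ implies $N'\le2^{b'}$, and $\delta\le1/4$, Theorem~\ref{T:sep} shows that a feasible point has $m'\ge10^{-4}m_0$, $b'\ge10^{-4}b_0$, and $m'b'\ge10^{-4}p_0$. Together with $a_1m'+a_2b'\ge2\sqrt{a_1a_2m'b'}$, this gives the lower bound. By Theorem~\ref{T:emul}, the point $m'=\lceil2000\max\{m_0,\sqrt{p_0a_2/a_1}\}\rceil$, $b'=\lceil2000\max\{b_0,\sqrt{p_0a_1/a_2}\}\rceil$ is feasible. This gives the upper bound.
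\end{IEEEproof}

We apply this to the comparison made in \cite{GQ}. Let the workers of $\cS$ compute for time $t_1$ and upload for time $t_2$, so that $m_n=F_nt_1/C$ and $b_n=r_nt_2$. Let $\cH$ have $N$ hosts with the average frequency $\bar F$ and the average rate $\bar r$, where $\bar rt_2\ge b_{\min}$. The least time in which $\cH$ matches $\cS$ is
\begin{equation}\label{eq:time}
\asymp\ t_1\frac{\max_nF_n}{\bar F}+t_2+\sqrt{t_1t_2\,\frac{\max_nF_nr_n}{\bar F\bar r}}.
\end{equation}
For equal processors and $t_1=t_2$, the slowdown is $\asymp\sqrt{\max_nr_n/\bar r}$.

This square root depends on Assumption~\ref{A:gauss}. Suppose that a task may also specify an arbitrary family of sample distributions.
\begin{Thm}[Arbitrary Sample Distributions]\label{T:gen}
Let $\mathbf w(\cS)\triangleq(M,B,\hat m,\hat b)$. If $\mathbf w(\cH)\ge4\mathbf w(\cS)$, then $\cH$ can reproduce the law of the messages of $\cS$ exactly. If $\max\{N',m'\}\le2^{b'}$ and some component of $\mathbf w(\cH)$ is at most $10^{-4}$ times that of $\mathbf w(\cS)$, then some task has $R(\cS)\le0.1$ and $R^{\rm int}(\cH)\ge0.4$.
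\end{Thm}
\begin{IEEEproof}See Appendix~D.\end{IEEEproof}

We return to Gaussian samples and reverse the comparison. Let $\cS=((m,b_n))_{n=1}^N$ have integer average message length $\bar b$, and let $\bar\cS$ have $N$ workers $(m,\bar b)$. Write $\kappa\cS=((\kappa m,\kappa b_n))_{n=1}^N$ whenever these entries are positive integers. Let $\kappa^*\ge1$ solve $\varphi(\kappa^*)=N$, where
\[
\varphi(\kappa)\triangleq\sum_{n=1}^N\min\{\kappa,\ \kappa^2b_n/\bar b\}.
\]
\begin{Thm}[Reverse Comparison]\label{T:rev}
If $\kappa\ge2000\kappa^*$ and $\kappa b_n\ge52\log_2(2N/\delta)$ for all $n$, then $\kappa\cS$ matches $\bar\cS$. If $\kappa\le10^{-4}\kappa^*$, then it does not.
\end{Thm}
\begin{IEEEproof}See Appendix~D.\end{IEEEproof}

\section{Examples}
We evaluate the theorems for $t_1=t_2$ and large average sample sizes and message lengths. No simulation is involved. Table~\ref{tab:ex} gives the order of the slowdown that the homogeneous system with the same totals needs in order to match $\cS$. In the last three rows, the resources not mentioned are divided equally. The last column assumes $m'\le2^{b'}$.

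\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|}\hline
System $\cS$ & Gaussian & Arbitrary\\\hline
two classes with bounded ratios & $1$ & $1$\\\hline
one worker has half the total frequency & $N$ & $N$\\\hline
one worker has half the total rate & $\sqrt N$ & $N$\\\hline
the same worker has frequency $\bar F/N$ & $1$ & $N$\\\hline
\end{tabular}
\caption{Optimal slowdown of the homogeneous system.}\label{tab:ex}
\end{table}

The experiments in \cite{GQ} belong to the first row, where the systems differ only by constants. The second and third rows show that the observed advantage of homogeneity does not extend to all systems and tasks. In the third row, $\kappa^*\asymp1$. So this heterogeneous system is, up to a constant, as good on every task and better by $\sqrt N$ on some.

The ranking can also depend on the task. If $s$ workers share nearly all the bandwidth equally and the processors are equal, then \eqref{eq:time} gives a slowdown of $\sqrt{N/s}$. In the other direction, $\kappa^*$ tends to $N/s$ as the share of the remaining workers vanishes.

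\section{Conclusion}
We determined, up to absolute constants, when a homogeneous edge computing system matches a heterogeneous one on every task. For Gaussian samples, five numbers decide. A fast link matters only through the total rate and through its product with the speed of its own processor. For arbitrary distributions, the fastest link must be matched directly.

The results have limits. The constants are not optimized, and CoQFed may need exponential coding time. The covariance is assumed known, and the emulated workers have no private memory. We have not characterized the comparison between two arbitrary heterogeneous systems.

\section*{Appendix A: Proof of Lemma~\ref{L:quant}}
Let $\gamma$ be the standard Gaussian measure on $\mathbb R^D$, and let $\mathsf T_\rho g(\by)=\E[g(\rho\by+\sqrt{1-\rho^2}\,\mathbf Z)]$ with $\mathbf Z\sim\gamma$. We use the following facts, with norms taken under $\gamma$ and $g\ge0$.
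\begin{itemize}
\item If $1\le s\le t$ and $\rho^2\le\frac{s-1}{t-1}$, then $\|\mathsf T_\rho g\|_t\le\|g\|_s$ \cite{Nelson}.
\item If $t\le s<1$ and $\rho^2\le\frac{1-s}{1-t}$, then $\|\mathsf T_\rho g\|_t\ge\|g\|_s$ \cite{Borell}.
\item $\int e^{{\rm dist}(\by,\mathcal A)^2/4}d\gamma(\by)\le1/\gamma(\mathcal A)$ for measurable $\mathcal A$ \cite{Maurey}.
\item $\Ren_\alpha$ is nonnegative, nondecreasing in $\alpha$, and obeys data processing. Between $\mathsf N(\mathbf a,\sigma^2\mathbf I)$ and $\mathsf N(\mathbf a',\sigma^2\mathbf I)$ it equals $\alpha\|\mathbf a-\mathbf a'\|^2/(2\sigma^2)$ \cite{vEH}.
\end{itemize}
We first treat a single encoder.

\begin{Lem}\label{L:one}
Let $U$ be a $b$-bit message computed from $m$ out of $j$ samples, with $\rho^2\triangleq m/j\le1/20$. Let $p$ be its law, and let $p^{\bY}$ be its conditional law given the mean $\bY$ of all $j$ samples. Then
\[
\E\exp\frac{\Ren_2(p^{\bY}\|p)}{16\rho^2}\le e^{3b},\qquad
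\E\exp\frac{\Ren_2(p\|p^{\bY})}{16\rho^2}\le e^{3b}.
\]
\end{Lem}
\begin{IEEEproof}
Center and scale $\bY$ and the mean $\mathbf X$ of the $m$ samples so that both have law $\gamma$. Their correlation is $\rho$, and $U$ is independent of $\bY$ given $\mathbf X$. With $g_u(\mathbf x)=\Pr[U=u|\mathbf X=\mathbf x]\in[0,1]$, we have $p^{\by}(u)=\mathsf T_\rho g_u(\by)$ and $p(u)=\int g_ud\gamma$. Discard the $u$ with $p(u)=0$.

Since $0\le g_u\le1$, the two hypercontractive inequalities, with $t=4$ and $t=-3$, give
\[
\E[p^{\bY}(u)^4]\le p(u)^{\frac4{1+3\rho^2}},\quad
\E[p^{\bY}(u)^{-3}]\le p(u)^{-\frac3{1-4\rho^2}}.
\]
For $\beta\in[0,1]$, concavity gives $\sum_up(u)^{1-\beta}\le2^{\beta b}$. Hence
\[
\E\sum_u\frac{p^{\bY}(u)^4}{p(u)^3}\le2^{12\rho^2b},\quad
\E\sum_u\frac{p(u)^4}{p^{\bY}(u)^3}\le2^{15\rho^2b}.
\]
By Jensen's inequality, $\Ren_4(p^{\bY}\|p)+\Ren_4(p\|p^{\bY})$ has mean at most $9\rho^2b\ln2\le7\rho^2b$. So the set $\mathcal A$ on which this sum is at most $14\rho^2b$ has $\gamma(\mathcal A)\ge1/2$.

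For distributions $\mu_1,\mu_2,\mu_3$, the Cauchy--Schwarz inequality gives $\sum\mu_1^2/\mu_3\le(\sum\mu_1^4/\mu_2^3)^{1/2}(\sum\mu_2^3/\mu_3^2)^{1/2}$. Therefore
\[
\Ren_2(\mu_1\|\mu_3)\le\tfrac32\left(\Ren_4(\mu_1\|\mu_2)+\Ren_4(\mu_2\|\mu_3)\right).
\]
By data processing, $\Ren_4(p^{\by}\|p^{\by'})\le2\rho^2\|\by-\by'\|^2/(1-\rho^2)$ for all $\by,\by'$. Take $\mu_2=p^{\by'}$ and minimize over $\by'\in\mathcal A$. Then both $\Ren_2(p^{\by}\|p)$ and $\Ren_2(p\|p^{\by})$ are at most
\[
21\rho^2b+4\rho^2\,{\rm dist}(\by,\mathcal A)^2.
\]
By Maurey's inequality, both expectations in the lemma are at most $2e^{21b/16}\le e^{3b}$.
\end{IEEEproof}

We now show Lemma~\ref{L:quant}~(i). Given $\bY$, each index is accepted with probability $1/|\cU|$, and the accepted value has law $q(\cdot|\bY)$. So $(\mathbf U,\bY)$ has the same law as when the encoders are applied to disjoint blocks of the leader's samples. This gives (i). The pair is also independent of $\bY'$.

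Next, we show (ii), working with the block representation. Number the group $1,\dots,G$. Let $\bY_n$ be the mean of the $j_n\ge39m'/40$ samples outside blocks $1,\dots,n-1$. Put $w_n=16m_n/j_n$. Then $m_n/j_n\le1/20$, $\sum_nw_n\le1$, and $3\sum_nw_nb_n\le50\Lambda$.

Let $\mathcal F_n=\sigma(\bY,U_1,\dots,U_{n-1})$. Let $Q_n$ be the law of $U_n$ given $\mathcal F_n$, and put $A_n=\sum_uQ_n(u)^2/p_n(u)$. If we condition in addition on blocks $1,\dots,n-1$, the law of $U_n$ becomes $p_n^{\bY_n}$, because those blocks and their messages are independent of the remaining samples. Thus $Q_n=\E[p_n^{\bY_n}|\mathcal F_n]$. By convexity,
\[
A_n\le\E\big[e^{\Ren_2(p_n^{\bY_n}\|p_n)}\,\big|\,\mathcal F_n\big].
\]
Since $1/w_n\ge1$, Jensen's inequality and Lemma~\ref{L:one} give $\E[A_n^{1/w_n}]\le e^{3b_n}$. By H\"older's inequality,
\begin{equation}\label{eq:m1}
\E\prod_nA_n\le\prod_n\big(\E[A_n^{1/w_n}]\big)^{w_n}\le e^{50\Lambda}.
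\end{equation}
Moreover, $q(\mathbf U|\bY)=\prod_nQ_n(U_n)$ and $\E[Q_n(U_n)/p_n(U_n)|\mathcal F_n]=A_n$. Successive conditioning gives
\begin{equation}\label{eq:m2}
\E\left[\frac{q(\mathbf U|\bY)}{p(\mathbf U)\prod_nA_n}\right]=1.
\end{equation}
For the helper, $\mathbf U$ has the product law $p$ and is independent of $\bY'$. H\"older's inequality with weights $16m_n/m'$ and Lemma~\ref{L:one} give
\begin{equation}\label{eq:m3}
\E\left[\frac{p(\mathbf U)}{\tilde q(\mathbf U|\bY')}\right]=\E\prod_ne^{\Ren_2(p_n\|p_n^{\bY'})}\le e^{48\Lambda}.
\end{equation}
By Markov's inequality, each of the three variables in \eqref{eq:m1}--\eqref{eq:m3} exceeds $1/\eta$ times its bound with probability at most $\eta$. Their product is $q(\mathbf U|\bY)/\tilde q(\mathbf U|\bY')$. This gives (ii).

Finally, we show (iii). Since $\E[T]=|\cU|$, we have $T\le|\cU|/\eta$ except with probability $\eta$. Together with (ii), this gives $T\in\mathcal L$ except with probability $4\eta$. Also, $\E|\mathcal L|\le e^{100\Lambda}\eta^{-4}$. The hashes are independent of $(T,\mathcal L)$. So another index in $\mathcal L$ has the hash $H^T$ with probability at most $2^{-\ell}e^{100\Lambda}\eta^{-4}\le\eta$. This completes the proof.

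\section*{Appendix B: Proof of Theorem~\ref{T:emul}}
We first check correctness for any admissible partition. Different leaders use independent samples and independent parts of the shared string. By Lemma~\ref{L:quant}~(i), the messages they adopt have exactly the joint law of the messages on $\cS$. By Lemma~\ref{L:quant}~(iii) and a union bound over the leader--helper pairs, all hosts recover all these messages except with probability $5N'^2\eta=\delta$. Outside this event, the server assembles them correctly.

It remains to meet the budgets. Give worker $n$ the size
\[
s_n=\frac{40m_n}{m'}+\frac{600m_nb_n}{m'b'}.
\]
The conditions on $\hat m$ and $\hat p$ give $s_n\le1/2$. Those on $M$ and $P$ give $\sum_ns_n\le N'/2$. Assign the workers one at a time to a host of least current load. That load is at most $1/2$, so every final load is at most $1$. Hence $\sum_{n\in\cG_k}m_n\le m'/40$, and \eqref{eq:len} gives $\ell_k\le b'/4+b'/4$. By the condition on $B$, the shares can have at most $\lceil B/N'\rceil\le b'/2$ bits. So each host sends at most $b'$ bits.

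\section*{Appendix C: Proof of Theorem~\ref{T:sep}}
The expected loss is an average over the shared and private random strings. It therefore suffices to treat deterministic protocols. A transcript $\tau$ then occurs exactly when the data of each host $k$ lie in a set $\mathcal E_{k,\tau}$.

Suppose that the hosts' data are independent, and let $\psi_k(\tau)$ be the probability of $\mathcal E_{k,\tau}$. Then $\Pr[\tau]=\prod_k\psi_k(\tau)$. Once the data of the other hosts are fixed, a host with budget $b'_k$ can produce at most $2^{b'_k}$ transcripts, each with conditional probability $\psi_k(\tau)$. Hence
\begin{equation}\label{eq:count}
\E[1/\psi_k(\tau)]\le2^{b'_k}.
\end{equation}
We establish two lemmas. The first uses the Fisher information method of \cite{BHO}.

\begin{Lem}\label{L:dense}
Let the $\theta_d\sim\mathsf N(0,\sigma_d^2)$ be independent, and put $W=\sum_d\sigma_d^{-2}$. Let the loss be the fraction of wrongly guessed signs, where coordinate $d$ has weight $\sigma_d^{-2}/W$. For hosts with $m'$ samples and budgets $b'_k$, the expected loss is at least
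\[
\frac12-\frac12\Big(\frac{m'}W\sum_k\min\{D,2b'_k\}\Big)^{1/2}.
\]
\end{Lem}
\begin{IEEEproof}
Fix $\bth$. Let $\boldsymbol\zeta_k=m'(\bY_k-\bth)\sim\mathsf N(\mathbf0,m'\mathbf I)$, where $\bY_k$ is the sample mean of host $k$. The score of $\tau$ is $\sum_k\mathbf s_k$, with $\mathbf s_k=\E[\boldsymbol\zeta_k|\tau]$. The hosts' data remain independent given $\tau$. So $\E\langle\mathbf s_k,\mathbf s_l\rangle=\E\langle\boldsymbol\zeta_k,\boldsymbol\zeta_l\rangle=0$ for $k\ne l$.

For every $\mathbf a$, Jensen's inequality gives $\langle\mathbf a,\mathbf s_k\rangle\le m'\|\mathbf a\|^2/2+\ln(1/\psi_k(\tau))$. Taking $\mathbf a=\mathbf s_k/m'$ yields $\|\mathbf s_k\|^2\le2m'\ln(1/\psi_k(\tau))$. By \eqref{eq:count}, $\E\|\mathbf s_k\|^2\le2m'b'_k$. Also, $\E\|\mathbf s_k\|^2\le m'D$. So the diagonal entries $J_d(\bth)$ of the Fisher information matrix of $\tau$ sum to at most $m'\sum_k\min\{D,2b'_k\}$.

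Let $h_d(\bth)$ be the mean of the guessed sign of coordinate $d$. By the Cauchy--Schwarz inequality, $(\partial_dh_d)^2\le J_d$. The Gaussian Poincar\'e inequality in $\theta_d$ then gives
\[
\E[{\rm sgn}(\theta_d)h_d(\bth)]\le(\sigma_d^2\,\E J_d)^{1/2}.
\]
By concavity, the weighted average of these bounds is at most $(\sum_d\E J_d/W)^{1/2}$. The lemma follows.
\end{IEEEproof}

\begin{Lem}\label{L:blind}
Suppose that the pairs formed by $\theta_d$ and coordinate $d$ of one host's data are independent over $d$, and that each has squared maximal correlation at most $\epsilon$. Let $\pi$ be the prior. Let $\nu$ be the law of $\tau$ when each host's data are generated from a separate independent copy of $\bth$. Then the law of $(\bth,\tau)$ on $\cH$ is within total variation distance $N'(\epsilon2^{b'})^{1/2}$ of $\pi\otimes\nu$.
\end{Lem}
\begin{IEEEproof}
The maximal correlation of independent pairs is the largest of the individual ones \cite{Wits}. Let $\psi_k(\tau|\bth)$ be the probability of $\mathcal E_{k,\tau}$ under $\bth$, and let $\bar\psi_k(\tau)$ be its prior mean. Then ${\rm Var}_\pi\,\psi_k(\tau|\bth)\le\epsilon\bar\psi_k(\tau)$.

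Put $L_k=\psi_k(\tau|\bth)/\bar\psi_k(\tau)$. The true law has density $\prod_kL_k$ with respect to $\pi\otimes\nu$. Under $\pi\otimes\nu$, \eqref{eq:count} gives $\E(L_k-1)^2\le\epsilon\,\E[1/\bar\psi_k(\tau)]\le\epsilon2^{b'}$. The distance is therefore
\[
\E\Big(1-\prod_kL_k\Big)_+\le\sum_k\E(1-L_k)_+\le N'(\epsilon2^{b'})^{1/2}.
\]
\end{IEEEproof}

We now treat the five components in turn.

\emph{Case 1: $N'm'\le10^{-4}M$.} Let $D=1$ and $\theta=\pm4/\sqrt M$ with equal probabilities. The task is to guess the sign. On $\cS$, each worker sends the sign of its sample mean, and the server applies the likelihood ratio test. Comparing the Gaussian measures of a square and its inscribed disc gives $4\Phi(x)\Phi(-x)\le e^{-x^2/2}$. By the Bhattacharyya bound, the error is at most
\begin{equation}\label{eq:bh}
\prod_n2\sqrt{\Phi(\theta\sqrt{m_n})\Phi(-\theta\sqrt{m_n})}\le e^{-M\theta^2/4},
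\end{equation}
which equals $e^{-4}$. On $\cH$, even the pooled samples leave an error of at least $\Phi(-0.04)>0.4$.

\emph{Case 2: $N'b'\le10^{-4}B$.} Let $\bth$ be uniform on $\{-2,2\}^B$, and let the loss be the fraction of wrong signs. On $\cS$, worker $n$ reports the signs of its sample mean on its own block of $b_n$ coordinates. The loss is at most $\Phi(-2)<0.1$. On $\cH$, Fano's inequality shows that the expected loss $x$ satisfies $B(1-h_2(x))\le N'b'$, where $h_2$ is the binary entropy. Hence $x>0.4$.

\emph{Case 3: $N'm'b'\le10^{-4}P$.} Use the task of Lemma~\ref{L:dense} with $D=B$ and $\sigma_d^2=16/m_n$ on the block of worker $n$. Then $W=P/16$. The protocol of Case~2 has loss $\arctan(1/4)/\pi<0.1$ on $\cS$. On $\cH$, the loss is at least $\frac12-\frac12\sqrt{32\cdot10^{-4}}>0.4$.

The last two cases use a \emph{ladder prior}. Put $\lambda=20b'$ and $g=\sqrt{\lambda/(2m')}$. For an integer $K\ge1$, let the coordinates be i.i.d.\ with
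\[
\Pr[\theta_d=ig]=\pi_i\triangleq\pi_0e^{-\lambda i},\quad i=0,\dots,K.
\]
Here $\pi_0\ge1-e^{-\lambda}$. Let $\phi_i$ be the density of $\mathsf N(ig,1/m')$ and $\bar\phi=\sum_i\pi_i\phi_i$. Let $f$ take the value $f_i$ at $ig$, with $f_0=0$. By the Cauchy--Schwarz inequality,
\[
\Big(\sum_{i\ge1}\pi_i\phi_if_i\Big)^2\le\bar\phi\sum_{i\ge1}\frac{\pi_i^2\phi_i^2f_i^2}{\pi_{i-1}\phi_{i-1}}.
\]
Divide by $\bar\phi$ and integrate, using $\int\phi_i^2/\phi_{i-1}=e^{m'g^2}=e^{\lambda/2}$. For coordinate $Y_d$ of a host's sample mean, this gives
\[
\E\big[\E[f(\theta_d)|Y_d]^2\big]\le e^{-\lambda/2}\,\E[f^2].
\]
Since $(\E f)^2\le(1-\pi_0)\E[f^2]$, we have $\E[f^2]\le{\rm Var}(f)/\pi_0$. Any function can be shifted so that $f_0=0$, and $Y_d$ is sufficient. So Lemma~\ref{L:blind} applies with $\epsilon=2e^{-\lambda/2}$. For all $K$ and $D$, its distance is at most
\begin{equation}\label{eq:ladder}
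\sqrt2\cdot2^{3b'/2}e^{-5b'}<0.03.
\end{equation}

\emph{Case 4: some worker has $m\ge32m'$ samples.} This includes $m'\le10^{-4}\hat m$. Take $K=1$ and $D=\lceil5/\pi_1\rceil\le6e^\lambda$. Multiply the ladder vector by a uniform sign, which is to be guessed. On $\cS$, this worker sends the sign of the coordinate of its sample mean with the largest magnitude. It is correct if some $\theta_d\ne0$ and all noise coordinates have magnitude below $g/2$. Since $mg^2\ge16\lambda$, the error is at most $e^{-5}+2De^{-2\lambda}<0.1$.

On $\cH$, condition on the sign. By \eqref{eq:ladder}, the law of $\tau$ is within $0.03$ of the corresponding $\nu$. Under $\nu$, the $N'D$ coordinates of the hosts' means are i.i.d. Their joint $\chi^2$-divergence from their law at $\bth=\mathbf0$ is
\[
\big(1+\pi_1^2(e^{\lambda/2}-1)\big)^{N'D}-1\le e^{6N'e^{-\lambda/2}}-1<10^{-3}.
\]
The total variation distance is thus below $0.02$. For either sign, the law of $\tau$ is within $0.05$ of its law at $\bth=\mathbf0$. So the error is at least $0.45$.

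\emph{Case 5: some worker $(m,b)$ has $m'b'\le10^{-4}mb$.} If $b<40b'$, then $m>250m'$ and Case~4 applies. Otherwise $b\ge2\lambda\ge40$. Take $D=2^b$ and $K=\lfloor b/(2\lambda)\rfloor\ge b/(4\lambda)$. The task is to name a nonzero coordinate.

On $\cS$, this worker sends the index of the largest coordinate of its sample mean. It is correct if some $\theta_d=Kg$ and all noise coordinates have magnitude below $Kg/2$. We have $D\pi_K\ge2^be^{-b/2}/2>5$ and
\[
m(Kg)^2\ge\frac{mb^2}{640m'b'}\ge8b.
\]
So the error is at most $e^{-5}+2^{b+1}e^{-b}<0.1$. On $\cH$, an index independent of $\bth$ is correct with probability $1-\pi_0\le e^{-\lambda}$. By \eqref{eq:ladder}, the error exceeds $0.9$. This completes the proof.

\section*{Appendix D: Proofs of Theorems~\ref{T:gen} and~\ref{T:rev}}
We first prove Theorem~\ref{T:gen}. If $\mathbf w(\cH)\ge4\mathbf w(\cS)$, the sizes $m_n/m'+b_n/b'$ are at most $1/2$ and sum to at most $N'/2$. Assign the workers to hosts as in Appendix~B. Each host then runs its encoders on disjoint samples and sends their outputs.

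For the converse, Cases~1, 2, and~4 cover $M$, $B$, and $\hat m$. Suppose that some worker has $b\ge10^4b'$ bits. Let $\bth$ be uniform on $\{0,1\}^D$ with $D=2^b$. A sample reveals each coordinate independently with probability $10/D$ and erases the rest. The task is to name a coordinate equal to $1$. One sample reveals such a coordinate with probability at least $1-e^{-5}$, so $R(\cS)\le0.1$. A host sees each coordinate through an erasure channel. Its squared maximal correlation is the probability of no erasure, which is at most $10m'/D$. The distance in Lemma~\ref{L:blind} is at most $(10\cdot2^{4b'-b})^{1/2}<0.1$. An index independent of $\bth$ is wrong with probability $1/2$, so $R^{\rm int}(\cH)\ge0.4$.

We next prove Theorem~\ref{T:rev}. Note that $\varphi(t\kappa)\ge t\varphi(\kappa)$ for $t\ge1$, and $\varphi(t\kappa)\le t\varphi(\kappa)$ for $t\le1$.

Suppose that $\kappa\ge2000\kappa^*$. Let host $k$ of $\kappa\cS$ lead at most
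\[
G_k=\big\lfloor\min\{\kappa,\kappa^2b_k/\bar b\}/600\big\rfloor
\]
workers of $\bar\cS$. Since $\sum_kG_k\ge\varphi(\kappa)/600-N\ge N$, every worker can be assigned. Each group uses at most $\kappa m/40$ samples, and \eqref{eq:len} gives $\ell_k\le\kappa b_k/2$. The remaining budgets carry $\sum_k\lfloor\kappa b_k/2\rfloor\ge N\bar b$ bits. So CoQFed can be run, and the first paragraph of Appendix~B applies.

Suppose that $\kappa\le10^{-4}\kappa^*$. Use the task of Lemma~\ref{L:dense} with $D=\bar b$ and $\sigma_d^2=200/(Nm)$. On $\bar\cS$, every worker sends all its signs, and the server takes majority votes. By \eqref{eq:bh}, the loss is at most $\E[e^{-Nm\theta_d^2/4}]=101^{-1/2}<0.1$. On $\kappa\cS$, Lemma~\ref{L:dense} gives a loss of at least $\frac12-\frac12\sqrt{400\varphi(\kappa)/N}\ge0.4$. Since $\delta\le1/4$, the system $\kappa\cS$ does not match $\bar\cS$.

\end{document}
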